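# Minimal Budgets for Almost Sure Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits Markov Decision Processes whose total damage must stay within a budget with probability one. Castellano, Min, Bazerque and Mallada showed that a Bellman-like operator, iterated from zero, converges to the smallest budget that allows safe operation. We prove this from one elementary equivalence: applying the operator once amounts to checking the budget one time step later. Each direction of the equivalence gives one of the two required inequalities. The argument covers randomized, history-dependent policies and infinite budgets with no case distinction, and needs no termination assumption. The Bellman recursion, on which the original proof is built, becomes a corollary, as does the description of all feasible policies.

**Keywords:** Constrained MDPs, Safe RL, almost sure constraints, value iteration.

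## 1. Introduction

A controller that is safe on average may still fail badly in a single run. For physical systems it is therefore natural to replace constraints in expectation (Altman, 1999) with constraints that hold almost surely. Castellano et al. (2021) studied such a constraint on the sum of a binary damage signal. Their central result, the theorem *Convergence to $k_*$*, states that a fixed point iteration finds the minimal budget $k_*$ needed at each state-action pair. Their two other theorems give a recursion for $k_*$ and describe the feasible policies in terms of it.

Results of this kind have a long history. They appear in dynamic programming with nonnegative costs (Strauch, 1966; Bertsekas, 2022), in the computation of controlled invariant sets (Bertsekas, 1972), and in energy games, where the budget is called the initial credit (Brim et al., 2011). Heger (1994) brought the discounted worst-case criterion to Reinforcement Learning (RL), and Blahoudek et al. (2020) and McMahan and Zhu (2024) treat related resource constraints. The usual proofs pass through a principle of optimality, which relates the problem at one state to the problems restarted at its successors. In an MDP with general policies, this is where most of the work lies.

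Here we skip that step. We keep one policy and one initial condition fixed, and compare the iterates with the running budget along the resulting process. The overall plan is classical, and we borrow it from the works above: bound the iterates by the optimum, then act greedily with respect to their limit. Our one lemma is a finite form of the tower property of essential suprema (Barron et al., 2003), and plays the role that telescoping along a trajectory plays in deterministic control (Bertsekas, 2015). Our contribution is to show that this lemma alone carries all three theorems. No cited result is used in the proofs.

**Paper outline:** Section 2 fixes the model. Section 3 proves the convergence theorem, derives its two companions, and compares the argument with earlier ones. Section 4 works through an example, and Section 5 concludes. The Appendix checks that our definitions agree with the original ones.

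## 2. Problem formulation

The model is that of Castellano et al. (2021). The state set $\mathcal S$ and the action set $\mathcal A$ are finite and nonempty. At time $t$ the agent is in state $S_t$ and picks an action $A_t$. It then observes a reward, a damage $D_{t+1}\in\{0,1\}$ and the next state. A policy may randomize and may use the whole history $H_t$, rewards included. The only property of the dynamics that we need is

$$
P(S_{t+1}=s',\,D_{t+1}=d\mid H_t,A_t)=p(s',d\mid S_t,A_t). \tag{1}
$$

Write $\bar{\mathbb N}=\{0,1,2,\dots\}\cup\{\infty\}$, with $\infty\pm d=\infty$. We abbreviate "almost surely" as a.s., and compare vectors entry by entry.

**Definition 1 (Budget and feasibility).** Given $\Delta\in\bar{\mathbb N}$, set $K_0=\Delta$ and $K_{t+1}=K_t-D_{t+1}$. A policy is *feasible* from a given initial condition if $\sum_{t\ge0}D_{t+1}\le\Delta$ a.s. As damage is nonnegative, this is the same as

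$$
K_t\ge 0\quad\text{a.s.},\qquad\text{for every } t\ge0. \tag{2}
$$

**Definition 2 (Minimal budget).** Let $k_*(s,a)$ be the least $\Delta\in\bar{\mathbb N}$ for which some policy is feasible from $S_0=s$, $A_0=a$. Here the first action is imposed, and the policy acts from time $1$ on.

This least value exists because $\Delta=\infty$ is always feasible.

## 3. Computing the minimal budget

We first relate the budget operator to the process $K_t$. We then use that relation to prove convergence and to describe the feasible policies.

### 3.1 Trading one iteration for one time step

**Definition 3 (Budget operator).** For $k\in\bar{\mathbb N}^{\mathcal S\times\mathcal A}$, let

$$
(\mathcal Tk)(s,a)=\max_{(s',d):\ p(s',d\mid s,a)>0}\Big[d+\min_{a'}k(s',a')\Big]. \tag{3}
$$

**Lemma 4 (One-step equivalence).** *For every policy, initial condition, time $t$ and vector $k$,*

$$
(\mathcal Tk)(S_t,A_t)\le K_t\ \text{ a.s.}
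\quad\Longleftrightarrow\quad
\min_{a'}k(S_{t+1},a')\le K_{t+1}\ \text{ a.s.} \tag{4}
$$

**Proof.** The history determines $K_t$, so (1) gives

$$
P(S_t=s,\,A_t=a,\,K_t=b,\,S_{t+1}=s',\,D_{t+1}=d)
=P(S_t=s,\,A_t=a,\,K_t=b)\cdot p(s',d\mid s,a).
$$

These five variables take finitely many values. Hence the left side of (4) says that $d+\min_{a'}k(s',a')\le b$ whenever both factors above are positive. The right side says the same whenever their product is positive. ∎

### 3.2 Convergence of the budget iteration

> **Algorithm 1: Budget iteration** (Castellano et al., 2021)
>
> Set $k_0=0$. For $n=0,1,\dots$, set $k_{n+1}=\mathcal Tk_n$.

**Theorem 5 (Convergence to $k_*$).** *For every $(s,a)$, the iterates $k_n(s,a)$ converge to $k_*(s,a)$, whether this value is finite or infinite.*

**Proof.** Since $k_0\le k_1$ and $\mathcal T$ preserves order, the iterates increase to a limit $k_\infty\in\bar{\mathbb N}^{\mathcal S\times\mathcal A}$. Finite maxima and minima commute with limits, so $\mathcal Tk_\infty=k_\infty$.

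*($k_\infty\le k_*$).* Every feasible policy satisfies, for each $n$,

$$
k_n(S_t,A_t)\le K_t\quad\text{a.s.},\qquad\text{for every }t\ge0. \tag{5}
$$

Indeed, the case $n=0$ is (2). If (5) holds for $n$, its instance at time $t+1$ gives the right side of (4) with $k=k_n$, and the left side is (5) for $n+1$. Now take a policy that is feasible from $(s,a)$ with $\Delta=k_*(s,a)$. At $t=0$, (5) reads $k_n(s,a)\le k_*(s,a)$.

*($k_*\le k_\infty$).* Start from $(s,a)$ with $\Delta=k_\infty(s,a)$, and from then on play a fixed minimizer of $k_\infty(S_t,\cdot)$. For this policy and $k=k_\infty$, (4) becomes

$$
k_\infty(S_t,A_t)\le K_t\ \text{ a.s.}
\quad\Longleftrightarrow\quad
k_\infty(S_{t+1},A_{t+1})\le K_{t+1}\ \text{ a.s.}
$$

The left side holds at $t=0$, hence for all $t$. In particular $K_t\ge0$ a.s., so the policy is feasible and $k_*(s,a)\le k_\infty(s,a)$. ∎

**Corollary 6 (Recursion and minimality).** *The vector $k_*$ is the smallest fixed point of $\mathcal T$.*

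**Proof.** It equals $k_\infty$, which is a fixed point. If $\mathcal Tk=k$, then $0\le k$ gives $k_n=\mathcal T^n0\le\mathcal T^nk=k$ for all $n$. ∎

### 3.3 Characterizing feasible policies

Inequality (5) holds at all times, so it also identifies the feasible policies. To state the result for stationary policies $\tilde\pi(a\mid s,b)$ on the augmented states $\mathcal S\times\{0,\dots,\Delta\}$, with $\Delta$ finite, define the *viable set*

$$
\mathcal V=\big\{(s,b):\ \min_a k_*(s,a)\le b\le\Delta\big\}.
$$

Such a policy may be extended to negative budgets in any way.

**Theorem 7 (Characterization of feasible policies).**

*i) An arbitrary policy is feasible if and only if $k_*(S_t,A_t)\le K_t$ a.s. for every $t$. In particular, no policy is feasible from an augmented state outside $\mathcal V$.*

*ii) A stationary policy $\tilde\pi$ is feasible from a given point of $\mathcal V$ if and only if*

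$$
\tilde\pi(a\mid s,b)=0\quad\text{whenever }k_*(s,a)>b \tag{6}
$$

*at each $(s,b)\in\mathcal V$ that it visits with positive probability. It is feasible from every point of $\mathcal V$ if and only if (6) holds throughout $\mathcal V$.*

**Proof.** For necessity in *i)*, let $n\to\infty$ in (5). Sufficiency holds because $k_*\ge0$. The last claim of *i)* is the case $t=0$.

Necessity in *ii)* follows from *i)*. For sufficiency, suppose that $(S_t,K_t)\in\mathcal V$ a.s., as is true at $t=0$. Then (6) gives $k_*(S_t,A_t)\le K_t$ a.s. Lemma 4 with $k=k_*=\mathcal Tk_*$ now gives $(S_{t+1},K_{t+1})\in\mathcal V$ a.s. The process thus stays in $\mathcal V$, where the budget is nonnegative. The final claim follows because each starting point is visited at time $0$. ∎

Castellano et al. state (6) without specifying the range of $(s,b)$. Section 4 shows that it cannot be imposed outside $\mathcal V$. Two remarks close this section, one on the scope of the proof and one on the steps it removes.

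**Remark 8 (Scope of the argument).** The first inequality in Theorem 5 applies to all policies, while the second uses a deterministic function of the current state. So $k_*$ is unchanged if Definition 2 is restricted to any class that contains these simple policies. The absorbing state assumed in the original model plays no role. Finally, (3) depends only on the support of $p$, so Theorem 5 also covers the consistent kernels with which Castellano et al. learn $k_*$ from samples.

**Remark 9 (Comparison with earlier proofs).** The proof of Theorem 5 consists of one product formula, one passage to the limit and two one-step inductions. We know of three other routes.

- *The original proof* first establishes the recursion for $k_*$ through two arguments by contradiction. It then matches the level sets of $k_*$ and $k_\infty$. This takes six implications, two each for level zero, the inductive step and level infinity, and a splitting of trajectories at the first drop of $k_\infty$.
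- *Dynamic programming* reaches the same greedy policy after a recursion for policy values and a reduction to Markov policies; see Bäuerle and Glauner (2020, Sections 4 and 5) for models that track accumulated cost. The abstract theory (Bertsekas, 2022, Chapter 4) instead defines the cost of a Markov policy by composing operators. To apply it here, one must still identify its optimum with the almost sure bound over general policies.
- *Invariant sets and energy games* (Bertsekas, 1972; Brim et al., 2011) are closest in spirit. One replaces chance by an adversary, justifies that replacement for randomized policies, and proves the fixed point characterization in the game. The short account by potential reductions (Casares and Ohlmann, 2021) also starts from positional determinacy.

The last two theories cover far more than this problem. For Theorem 5, however, Lemma 4 removes the need for an auxiliary game, a finite-horizon problem, a reduction between policy classes, or a prior Bellman equation for $k_*$. No policy is ever restarted or joined to another.

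## 4. Example

Take one active state $u$ and a damage-free terminal state. The action `stop` terminates with one unit of damage. The action `try` terminates without damage with probability $1/2$, and otherwise returns to $u$ with one unit of damage. Algorithm 1 gives

| $n$ | $0$ | $1$ | $\ge2$ |
|---|---|---|---|
| $k_n(u,\texttt{stop})$ | 0 | 1 | 1 |
| $k_n(u,\texttt{try})$ | 0 | 1 | 2 |

By Theorem 7, an agent that starts with $\Delta\ge1$ is safe exactly when it reserves `try` for budgets of at least $2$. It then never reaches $(u,0)$. That point lies outside $\mathcal V$, and imposing (6) there would forbid both actions and leave no policy at all.

If `stop` is removed, then $k_n(u,\texttt{try})=n$ and $k_*(u,\texttt{try})=\infty$, although the expected damage is $1$. Infinite minimal budgets thus occur even when the process terminates almost surely.

## 5. Conclusions

We proved the convergence theorem of Castellano et al. (2021) from a single equivalence between one application of the budget operator and one step of the process. Read backward in time, it shows that a feasible policy keeps its budget at or above every iterate. Read forward, it shows that the limit of the iterates is enough budget for the greedy policy. The recursion for $k_*$, its minimality and the description of the feasible policies follow in a few lines.

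## References

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

E. N. Barron, P. Cardaliaguet and R. Jensen. Conditional essential suprema with applications. *Applied Mathematics and Optimization*, 48:229–253, 2003.

N. Bäuerle and A. Glauner. Minimizing spectral risk measures applied to Markov decision processes. arXiv:2012.04521, 2020.

D. P. Bertsekas. Infinite time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control*, 17(5):604–613, 1972.

D. P. Bertsekas. Value and policy iteration in optimal control and adaptive dynamic programming. arXiv:1507.01026, 2015.

D. P. Bertsekas. *Abstract Dynamic Programming*, third edition. Athena Scientific, 2022.

F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda and U. Topcu. Qualitative controller synthesis for consumption Markov decision processes. arXiv:2005.07227, 2020.

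L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 38(2):97–118, 2011.

A. Casares and P. Ohlmann. Fast value iteration for energy games. arXiv:2110.07346, 2021. Later revised with M. Cadilhac; we refer to the two-author version.

A. Castellano, H. Min, J. Bazerque and E. Mallada. Reinforcement learning with almost sure constraints. arXiv:2112.05198, 2021.

M. Heger. Consideration of risk in reinforcement learning. In *International Conference on Machine Learning*, 1994.

J. McMahan and X. Zhu. Anytime-constrained reinforcement learning. In *AISTATS*, 2024. arXiv:2311.05511.

R. E. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 37(4):871–890, 1966.

## Appendix

### Agreement of Definition 2 with the original minimal budget

Castellano et al. define $k_*(s,a)$ as the least $b\le\infty$ with $B_*(s,b,a)=0$, where $B_*$ is the maximum over policies of a barrier function $B_{\tilde\pi}$. The value $B_{\tilde\pi}(s,b,a)$ is the expectation, starting from $(s,a)$ with budget $b$, of a variable that equals $0$ if the total damage is at most $b$ and $-\infty$ otherwise. It vanishes exactly when $\tilde\pi$ is feasible. So $B_*(s,b,a)=0$ exactly when some policy is feasible, as in Definition 2. By Remark 8, it makes no difference whether the maximum runs over all history-dependent policies or only over the stationary policies of the augmented MDP.

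### Agreement of Definition 3 with the original operator

Fix $s'$ with $p(s'\mid s,a)>0$. The largest $d$ with $p(s',d\mid s,a)>0$ is $\mathbf 1\{p(d=1\mid s,a,s')>0\}$. Maximizing over $d$ first in (3) therefore gives

$$
(\mathcal Tk)(s,a)=\max_{s':\ p(s'\mid s,a)>0}\Big[\mathbf 1\{p(d=1\mid s,a,s')>0\}+\min_{a'}k(s',a')\Big],
$$

which is the operator of Castellano et al.
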